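# Minimax Hypothesis Testing for Validation and Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scovel and Steinwart formulated validation and certification as a test of $\mathbb P(U\ge a)\ge p$ against $\mathbb P(U\ge a')<p$, where $U$ is a function of independent inputs with McDiarmid diameter at most $D$. Their main theorem needs a separation $a-a'$ that diverges as $p\to1$, however many samples are taken. We show that the exact threshold for testability is $a-a'=D$ for every $p$, and that it is attained with finitely many samples. As $p\to1$ we determine the minimax separation up to $O(D/\log\frac1{1-p})$, uniformly in the sample size, and the minimax sample size up to a factor $1+o(1)$. Under the original hypotheses, where only a statistic with the correct mean is observed, we replace the concentration radii by normal quantiles plus a vanishing remainder, and show that these quantiles are optimal. The results rest on a Gaussian isoperimetric inequality for functions with bounded differences, whose remainder has optimal order and does not depend on the individual inputs.

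## 1. Introduction

Suppose that a real random variable $U$ measures the performance of a system, or the fit of a model. A customer wants the system accepted if it reaches the level $a$ with probability at least $p$, and rejected if it does not reach even the lower level $a'$ with that probability. We ask how small the tolerance $a-a'$ can be, and how many experiments a given tolerance requires.

We use the framework of Scovel and Steinwart [1], which builds on Lucas, Owhadi and Ortiz [2]. For a measurable function $F$ on a finite product of probability spaces, let $D_j^F$ be the supremum of $F(x)-F(x')$ over points differing only in coordinate $j$, and let $\mathcal D_F^2:=\sum_j(D_j^F)^2$. For $D>0$, let $\mathcal U_D$ consist of the random variables $F(X)$ for which $X$ has independent coordinates and $\mathcal D_F\le D$. For $a'\le a$ and $0<p<1$ the hypotheses are
$$\mathcal H:=\{U\in\mathcal U_D:\mathbb P(U\ge a)\ge p\},\qquad \mathcal K:=\{U\in\mathcal U_D:\mathbb P(U\ge a')<p\}.$$
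A test $T$, possibly randomized, has errors $\theta_1:=\sup_{\mathcal H}\mathbb P(T=0)$ and $\theta_2:=\sup_{\mathcal K}\mathbb P(T=1)$.

The main result of [1], Theorem 2.2 there, thresholds a statistic $F'\in\mathcal U_{D'}$ with $\mathbb EF'=\mathbb EU$, such as a sample mean. It obtains $\theta_1\le\delta_1$ and $\theta_2\le\delta_2$ when
$$a-a'\ge D\bigl(\rho_0(p)+\rho_0(1-p)\bigr)+D'\bigl(\rho_0(\delta_1)+\rho_0(\delta_2)\bigr),\qquad \rho_0(t):=\sqrt{\tfrac12\log t^{-1}}. \tag{1}$$
Sampling does not reduce the first term, which is about $1.18D$ at $p=1/2$, about $1.88D$ at $p=0.999$, and unbounded as $p\to1$.

The radius $\rho_0$ comes from McDiarmid's inequality [3]. That inequality has been sharpened by Pinelis [4], Bentkus [5] and Rio [6], and Owhadi et al. [7] study its optimal form. We will see that no improvement of this kind can keep the required separation bounded. We therefore compare two quantiles of $U$ directly. This turns a tolerance in $a$ into a tolerance in $p$, after which it suffices to count failures.

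Section 2 treats tests based on samples of $U$. Section 3 sharpens (1) under its original hypotheses. Section 4 states the quantile inequality behind both, and Section 5 contains the proofs.

## 2. Validation with Known Diameters

Let $Z$ be standard normal, with distribution function $\Phi$ and density $\varphi$. Fix $\delta_1,\delta_2>0$ with $\delta_1+\delta_2<1$, and put
$$z:=\Phi^{-1}(p),\qquad \gamma:=\frac{a-a'}{D},\qquad \beta:=\frac{\delta_2}{1-\delta_1}.$$
Call $\gamma$ *feasible* for $n$ if some test based on $n$ i.i.d. samples of $U$ has $\theta_1\le\delta_1$ and $\theta_2\le\delta_2$. The *minimax separation* $\Gamma_n$ is the infimum of the feasible values. Define
$$\gamma_n:=\tfrac12\Bigl(\Phi^{-1}(p)-\Phi^{-1}\bigl(p\beta^{1/n}\bigr)\Bigr),\qquad \bar\gamma_n:=\max\{1,\gamma_n\},$$
and, with the absolute constant $C$ of Theorem 4.1,
$$\eta(g,x):=\max\Bigl\{\frac12,\ 2g-2,\ 2g-\frac{C}{g(g^2+x^2)}\Bigr\}. \tag{2}$$

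**Theorem 2.1.** Let $0<p<1$ and $n\ge1$.

1. If $a-a'<D$, every test has $\theta_1+\theta_2\ge1$.

2. If $a-a'\ge D$, every $U\in\mathcal K$ satisfies
$$\mathbb P(U\ge a)\le p':=\Phi\bigl(z-\eta(\gamma,z)\bigr)<p.$$
Let $S$ count the samples that are at least $a$, and accept when $p^S(1-p)^{n-S}\ge p'^S(1-p')^{n-S}$. Then
$$\theta_1+\theta_2\le\Bigl(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\Bigr)^n.$$
In particular, $\Gamma_n=1$ for all sufficiently large $n$.

3. We always have $\Gamma_n\ge\bar\gamma_n$. There is $p_0=p_0(\delta_1,\delta_2)<1$ such that, if $p\ge p_0$ or $p^n\ge1-\delta_1$, then
$$\bar\gamma_n\le\Gamma_n\le\bar\gamma_n+\min\Bigl\{1,\frac{C}{\bar\gamma_n(\bar\gamma_n^2+z^2)}\Bigr\}.$$

Since $z^2\sim2\log\frac1{1-p}$, the remainder vanishes uniformly in $n$ as $p\to1$. It is small enough to identify the leading constant in the number of experiments.

**Corollary 2.2 (Sample Size).** Fix $\gamma\ge1$, $\delta_1$ and $\delta_2$. As $p\to1$, the least $n$ for which $\gamma$ is feasible equals
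$$\bigl(1+O(1/z)\bigr)\,\frac{\log\bigl((1-\delta_1)/\delta_2\bigr)}{\Phi(2\gamma-z)}.$$

For arbitrary parameters the problem reduces, within an additive constant, to a test between two explicit laws. For $h>0$ let $[y]_h$ be the point of $[-h,0]$ nearest to $y$, and let $P_h$ and $Q_h$ be the laws of $[Z+z]_h$ and $[Z+z-h]_h$. Let $\Gamma_n^G$ be the infimum of the numbers $h/2$ for which $P_h^n$ can be tested against $Q_h^n$ with errors at most $\delta_1$ and $\delta_2$.

**Theorem 2.3.** For all $p,n,\delta_1,\delta_2$ we have $\Gamma_n^G\le\Gamma_n\le\Gamma_n^G+2$.

We do not determine $\Gamma_n$ exactly for fixed $p$ and small $n$. The constant $C$ given by our proof is very large, so numerical work should use the first two entries of (2).

## 3. Validation and Certification from the Mean

We now return to the hypotheses of [1, Theorem 2.2]. Put $\zeta_t:=\Phi^{-1}(1-t)$. For an absolute constant $C'$, let $\rho(t):=\rho_0(t)$ if $t\ge1/2$, and
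$$\rho(t):=\min\bigl\{\rho_0(t),\ \tfrac12\zeta_t+C'\zeta_t^{-3}\bigr\}\qquad\text{if }t<1/2.$$

**Theorem 3.1.** The constant $C'$ can be chosen so that the following holds. Let $D'>0$, and suppose that we observe only a statistic $F'\in\mathcal U_{D'}$ with $\mathbb EF'=\mathbb EU$.

1. If
$$a'+D\rho(1-p)+D'\rho(\delta_2)\le b\le a-D\rho(p)-D'\rho(\delta_1),$$
then the test that accepts when $F'\ge b$ has type I error less than $\delta_1$ at every $U\in\mathcal H$, and type II error at most $\delta_2$ at every $U\in\mathcal K$.

2. Let $p>1/2$ and $\delta_1,\delta_2<1/2$. If some test has errors at most $\delta_1,\delta_2$ for all such pairs $(U,F')$, then
$$a-a'\ge\tfrac12Dz+\tfrac12D'(\zeta_{\delta_1}+\zeta_{\delta_2}).$$

Thus (1) holds with $\rho$ in place of $\rho_0$. The sufficient and necessary separations differ by $O\bigl(Dz^{-3}+D'\zeta_{\delta_1}^{-3}+D'\zeta_{\delta_2}^{-3}\bigr)$. The validation and certification tests of [1] are particular choices of $F'$, so they inherit this improvement.

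**Remark 3.2 (Connection with Pinelis).** The proof shows that, uniformly over $F\in\mathcal U_D$,
$$\mathbb P\bigl(F-\mathbb EF\ge\tfrac12D\zeta\bigr)\le\bigl(1+O(\zeta^{-2})\bigr)\Phi(-\zeta),\qquad \zeta\to\infty.$$
The best published factor we know for this class is $5!(e/5)^5=5.699\ldots$ [4, Theorem 4.2]. For the special case of Rademacher sums, Pinelis [8] obtained $1+O(\zeta^{-1})$, proving a conjecture of Efron.

**Remark 3.3 (Connection with Scovel and Steinwart).** Take $p=0.999$ and $\delta_1=\delta_2=0.05$. Condition (1) requires $a-a'>1.88D$. By Theorem 3.1, even an optimal concentration inequality could not lower this below $1.54D$. At $a-a'=1.5D$, however, Theorem 2.1 gives $1-p'\ge\Phi(1-z)>0.018$. Taking 270 samples, and accepting if at most one falls below $a$, then meets both error requirements.

## 4. Separation of Quantiles

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Suppose that $\mathcal D_F\le1$ and $\mathbb P(F\le s)\ge\Phi(x)$, where $s,x\in\mathbb R$.

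1. For $g>0$ we have $\mathbb P(F<s+g)\ge\Phi\bigl(x+2g-2\min\{1,\,37\max_jD_j^F\}\bigr)$.
2. For $g>1$ we have $\mathbb P(F<s+g)\ge\Phi\bigl(x+\eta(g,x)\bigr)$.

Example 6.1 shows that the restriction $g>1$ is necessary, and that the remainder $C/(g(g^2+x^2))$ cannot be replaced by one of smaller order.

**Remark 4.2 (Connection with Isoperimetry).** For a $\frac12$-Lipschitz function of a standard Gaussian vector, the bound $\Phi(x+2g)$ is the inequality of Borell [9] and Sudakov and Tsirelson [10]. Discrete relatives include Harper's theorem on the uniform cube [11] and the inequalities of Bobkov [12] and Bobkov and Götze [13]. Part 2 allows arbitrary product measures, and its remainder vanishes as $|x|\to\infty$ without requiring the $D_j^F$ to be small.

The proof uses several earlier ideas. Induction on coordinates with Gaussian profiles appears in [12], and a split according to the size of the largest coefficient appears in [8]. The bound $e^{\Delta^2/8}$ implied by Lemma 5.2 is the one-dimensional case of Mikulincer and Shenfeld [14, Theorem 2]. We need a refinement that improves away from the origin. The stochastic ordering argument for Theorem 2.3 follows Huber's method of least favourable pairs [15].

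## 5. Proofs

Theorem 4.1 is proved last, independently of the other results.

### Proof of Theorem 2.1

We start with the lower bound.

**Lemma 5.1.** There are centered variables $Z_m\in\mathcal U_2$, with densities, that converge to $Z$ in total variation. Moreover, $\Gamma_n\ge\Gamma_n^G\ge\gamma_n$.

*Proof.* Let $B_1,\dots,B_{m-1}$ be fair bits and let $B_m$ be uniform on $[0,1]$, all independent. Put $Z_m:=2(\sum_jB_j-m/2)/\sqrt m$. Its density is a binomial histogram, so the local limit theorem and Scheffé's lemma give the first assertion.

Let $\gamma$ be feasible and $h>2\gamma$. Let $q_m$ be the $(1-p)$-quantile of $Z_m$, so that $q_m\to-z$. The variables
$$a+\tfrac D2[Z_m-q_m]_h\qquad\text{and}\qquad a+\tfrac D2[Z_m-q_m-h]_h$$
belong to $\mathcal U_D$. The first lies in $\mathcal H$. The second lies in $\mathcal K$ for large $m$, since its probability of being at least $a'$ tends to $\Phi(z-h+2\gamma)<p$. Passing to the limit in total variation gives a test of $P_h^n$ against $Q_h^n$ with the required errors. Hence $\Gamma_n^G\le\Gamma_n$.

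On $(-h,0)$ the ratio $dP_h/dQ_h$ is the increasing function $\varphi(y-z)/\varphi(y-z+h)$. At each endpoint it is an average of that function over the adjoining half-line. It is therefore nondecreasing, with maximum $p/\Phi(z-h)$. A test with the required errors thus forces
$$1-\delta_1\le\bigl(p/\Phi(z-h)\bigr)^n\delta_2,$$
which is $h\ge2\gamma_n$. ∎

For part 1, let $U_r$ equal $a$ with probability $r$ and $a-D$ otherwise. Then $U_p\in\mathcal H$, and $U_r\in\mathcal K$ for $r<p$. The laws of the samples converge in total variation as $r\uparrow p$, so $\theta_1+\theta_2\ge1$.

For part 2, let $U\in\mathcal K$. Since $\mathbb P(U<a')>1-p$, some $s<a'$ satisfies $\mathbb P(U\le s)\ge\Phi(-z)$. Apply Theorem 4.1 to $U/D$ with $g=(a-s)/D>\gamma\ge1$. As $\eta$ is nondecreasing in $g$ and even in $x$, we get $\mathbb P(U\ge a)\le p'$. The test is monotone in $S$. Its errors therefore sum to at most $\sum_k\min(\pi_k,\pi_k')\le\sum_k\sqrt{\pi_k\pi_k'}$, where $\pi,\pi'$ are the binomial laws with parameters $p,p'$. This is the stated bound.

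For part 3, the lower bound follows from Lemma 5.1 and part 1. Suppose that $p^n\ge1-\delta_1$ and $\gamma\ge1$. Accept with probability $(1-\delta_1)/p^n$ if $S=n$, and reject otherwise. Then $\theta_1\le\delta_1$ and $\theta_2\le(1-\delta_1)(p'/p)^n$. Consequently,
$$p^n\ge1-\delta_1,\quad \gamma\ge1,\quad \eta(\gamma,z)\ge2\gamma_n\quad\Longrightarrow\quad\gamma\text{ is feasible for }n. \tag{3}$$
By (2), the claimed upper bound is such a $\gamma$.

Finally, let $n_1$ be the largest $n$ with $p^n\ge1-\delta_1$. As $p\to1$ we have $1-p\beta^{1/n_1}=O(1-p)$. This implies $\gamma_{n_1}\to0$, because $\Phi(u-z)/\Phi(-z)\to\infty$ for every $u>0$. So $2\gamma_{n_1}\le1/2$ for $p\ge p_0$. By (3), $\gamma=1$ is then feasible for $n_1$, and hence for every larger $n$. ∎

### Proof of Corollary 2.2

Put $n(h):=\log\beta^{-1}/\log\bigl(p/\Phi(z-h)\bigr)$, so that $h\ge2\gamma_n$ is equivalent to $n\ge n(h)$. Feasibility requires $n\ge n(2\gamma)$. By (3), $n=\lceil n(\eta(\gamma,z))\rceil$ suffices provided $p^n\ge1-\delta_1$.

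For $2\gamma-C/z^2\le h\le2\gamma$, both $\Phi(h-z)$ and $\Phi(-z)/\Phi(h-z)$ are $O(e^{-z})$, and $(\log\Phi)'(h-z)=O(z)$. Hence
$$\log\bigl(p/\Phi(z-h)\bigr)=\bigl(1+O(1/z)\bigr)\Phi(2\gamma-z).$$
Both bounds on $n$ therefore have the asserted form. They are $o(1/(1-p))$, so the proviso holds for $p$ near 1. ∎

### Proof of Theorem 2.3

The lower bound is in Lemma 5.1. For the upper bound take $D=1$, suppose that $P_h^n$ can be tested against $Q_h^n$ with the required errors, and let $\gamma=h/2+2$. By the Neyman–Pearson lemma and the monotonicity of $dP_h/dQ_h$, we may take the acceptance probability to be nondecreasing in each observation. Apply this test to samples of $Y:=[2(U-a+1)]_h$.

Let $U\in\mathcal H$ and $-h\le y<0$. If $\mathbb P(Y\le y)\ge\Phi(x)$, part 1 of Theorem 4.1 with $g=1-y/2$ gives $\Phi(-z)\ge\mathbb P(U<a)\ge\Phi(x-y)$. Thus $\mathbb P(Y\le y)\le\Phi(y-z)$, so $Y$ is stochastically larger than $P_h$.

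Let $U\in\mathcal K$ and $-h<y\le0$. The same result with $s=a'$ and $g=1+(h+y)/2$ gives $\mathbb P(Y<y)\ge\Phi(y+h-z)$, so $Y$ is stochastically smaller than $Q_h$. Neither error has increased. ∎

### Proof of Theorem 3.1

We first show that every $F\in\mathcal U_1$ satisfies
$$\mathbb P\bigl(F-\mathbb EF\ge\rho(t)\bigr)\le t,\qquad \mathbb P\bigl(F-\mathbb EF>\rho(t)\bigr)<t. \tag{4}$$
With $\rho_0$ in place of $\rho$, both follow from Markov's inequality and the bound $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2/8}$ of [3]. If $C'$ is large, then $\rho(t)=\rho_0(t)$ whenever $\zeta_t<4$.

So let $\zeta:=\zeta_t\ge4$, and suppose that $\mathbb P(F\ge r)\ge t$. Put $\zeta':=\zeta+4C\zeta^{-3}$. Theorem 4.1, applied to $-F$, gives $\mathbb P(r-F\ge g)\le\Phi(\zeta'-2g)$ for $g>\zeta/4$. Since $\int_{-\infty}^v\Phi\le v+\varphi(v)$ for $v\ge0$,
$$r-\mathbb EF\le\frac\zeta4+\int_{\zeta/4}^\infty\Phi(\zeta'-2g)\,dg\le\frac{\zeta'+\varphi(\zeta/2)}2<\frac\zeta2+C'\zeta^{-3}$$
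for large $C'$. This proves (4).

We now argue as in [1]. By (4), $\mathbb EU\ge a-D\rho(p)$ on $\mathcal H$ and $\mathbb EU\le a'+D\rho(1-p)$ on $\mathcal K$. Applying (4) to $-F'/D'$ and to $F'/D'$ proves part 1.

For part 2, the constant $a$ lies in $\mathcal H$. For each $\mu<a'+Dz/2$, the variable $\mu+DZ_m/2$ lies in $\mathcal K$ when $m$ is large. Take $F'=\mathbb EU+D'Z_m/2$ in both cases and let $m\to\infty$. The test then distinguishes two normal laws with means $a,\mu$ and standard deviation $D'/2$. The Neyman–Pearson lemma gives $|a-\mu|\ge\frac12D'(\zeta_{\delta_1}+\zeta_{\delta_2})>0$. Since this holds for every $\mu<a'+Dz/2$, the assertion follows. ∎

### Proof of Theorem 4.1

We begin with a one-dimensional estimate. For $\Delta>0$ define
$$\chi_\Delta(\xi):=\Bigl(1+\bigl(\Delta(|\xi|-\Delta)_+/40\bigr)^2\Bigr)^{-1/2},\qquad \mu_\Delta(\xi):=\exp\Bigl(\frac{\Delta^2}8\chi_\Delta(\xi)\Bigr).$$

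**Lemma 5.2.** Let $W$ take values in an interval of length $\Delta$, let $h\ge0$, and write $\mathbb E\Phi(W)=\Phi(x)$ and $\mathbb E\Phi(W+h)=\Phi(y)$. Then
$$h\le y-x+\Delta\qquad\text{and}\qquad h\le\int_x^y\mu_\Delta(\xi)\,d\xi.$$

*Proof.* Call the interval $[u_0,u_1]$. It contains $x$, so $W\ge x-\Delta$, which gives the first inequality. For the second it suffices to prove
$$\varphi(x)\le\mu_\Delta(x)\,\mathbb E\varphi(W). \tag{5}$$
Indeed, (5) applied to $W+t$ says that $G(t):=\Phi^{-1}(\mathbb E\Phi(W+t))$ satisfies $\mu_\Delta(G)G'\ge1$, and we integrate over $[0,h]$.

Let $k:=(\varphi(u_1)-\varphi(u_0))/(\Phi(u_1)-\Phi(u_0))$. By reflection assume $k\ge0$. Since $-k=\mathbb E[Z\mid u_0\le Z\le u_1]$, we have $k\ge(|x|-\Delta)_+$. Put
$$J(u):=\varphi(u_0)+k\bigl(\Phi(u)-\Phi(u_0)\bigr),\qquad R:=\log(\varphi/J).$$
As $\varphi\circ\Phi^{-1}$ is strictly concave, $R$ is positive inside the interval and zero at its ends. Thus $\mathbb E\varphi(W)\ge\mathbb EJ(W)=J(x)$, and it remains to bound $\max R$.

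We have $R'=-u-ke^R$. Hence $R''=-1$ at every critical point, so there is exactly one interior critical point. For $0<\ell<\Delta$ there are therefore unique points $u_-<u_+$, smooth in $\ell$, with $u_+-u_-=\ell$ and $R(u_-)=R(u_+)=:r(\ell)$. Since $R'(u_-)-R'(u_+)=\ell$, we can write
$$R'(u_-)=\tfrac\ell2(1+\lambda),\qquad R'(u_+)=-\tfrac\ell2(1-\lambda),\qquad |\lambda(\ell)|<1.$$
Differentiating the two defining relations in $\ell$ gives $u_\pm'=(\lambda\pm1)/2$ and $r'=-\ell(1-\lambda^2)/4$. Also $\ell\lambda=-(u_-+u_+)-2ke^r$, whence
$$(\ell^2\lambda)'=\tfrac k2e^r\ell^2(1-\lambda^2)\ge\tfrac k2\ell^2(1-\lambda^2).$$
The function $\lambda_0:=k\ell/(6+k\ell)$ satisfies the reverse inequality:
$$(\ell^2\lambda_0)'=\frac{k\ell^2(18+2k\ell)}{(6+k\ell)^2}\le\frac{k\ell^2(18+6k\ell)}{(6+k\ell)^2}=\tfrac k2\ell^2(1-\lambda_0^2).$$
So $\psi:=\ell^2(\lambda-\lambda_0)$ satisfies $\psi'\ge-\frac k2(\lambda+\lambda_0)\psi$ and $\psi(0+)=0$. Gronwall's inequality yields $\lambda\ge\lambda_0$. With $\tau:=k\Delta$ we obtain
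$$\max R=\int_0^\Delta\frac\ell4(1-\lambda^2)\,d\ell\le\frac{\Delta^2}8I,\qquad I:=\int_0^12v\Bigl(1-\Bigl(\frac{\tau v}{6+\tau v}\Bigr)^2\Bigr)dv.$$
If $\tau\le30$, then $6+\tau v\le40$, so $I\le1-\frac12(\tau/40)^2$. If $\tau\ge30$, the integrand is at most $24/\tau$. In both cases $I\le(1+(\tau/40)^2)^{-1/2}\le\chi_\Delta(x)$, which proves (5). ∎

Say that $F$ has *gain* $h:\mathbb R\to\mathbb R$ *at distance* $g>0$ if, for all $s,x\in\mathbb R$,
$$\mathbb P(F\le s)\ge\Phi(x)\quad\Longrightarrow\quad\mathbb P(F<s+g)\ge\Phi\bigl(x+h(x)\bigr).$$
Every $F$ has gain $0$, and a constant $F$ has every gain. The next lemma adds one coordinate. We write $F_\omega$ for the section of $F$ obtained by fixing that coordinate at $\omega$.

**Lemma 5.3.** Suppose that the chosen coordinate has partial diameter at most $c<g$. Suppose that every $F_\omega$ has gain $h$ at distance $g$ and gain $h_-$ at distance $g-c$, with $h,h_-$ continuous. Let $\mathbb P(F\le s)\ge\Phi(x)$, and let $\Delta>0$ satisfy
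$$h(b-\Delta)-h_-(b)\le\Delta\qquad\text{for }x\le b\le x+\Delta. \tag{6}$$
Then some $W$ with values in an interval of length $\Delta$ satisfies
$$\mathbb E\Phi(W)=\Phi(x),\qquad \mathbb P(F<s+g)\ge\mathbb E\Phi\bigl(W+h(W)\bigr).$$

*Proof.* Let $u(\omega):=\Phi^{-1}(\mathbb P(F_\omega\le s))\in[-\infty,\infty]$ and $u^*:=\sup u\ge x$. Let $W_b$ be $u$ clipped to $[b-\Delta,b]$. Then $\mathbb E\Phi(W_b)$ is continuous in $b$, and is at most $\Phi(x)$ at $b=x$. At $b=\min\{u^*,x+\Delta\}$ it is at least $\Phi(x)$, because there $W_b\ge u$ or $W_b\ge x$. Choose an intermediate $b$ giving equality, and set $W:=W_b$.

If $u(\omega)\ge b-\Delta$, then $u(\omega)\ge W(\omega)$, and so
$$\mathbb P(F_\omega<s+g)\ge\Phi\bigl(W(\omega)+h(W(\omega))\bigr). \tag{7}$$
Otherwise $W(\omega)=b-\Delta$. For $b'<b$ choose $\omega'$ with $u(\omega')\ge b'$. Since $F_\omega\le F_{\omega'}+c$,
$$\mathbb P(F_\omega<s+g)\ge\mathbb P(F_{\omega'}<s+g-c)\ge\Phi\bigl(b'+h_-(b')\bigr).$$
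Letting $b'\uparrow b$ and using (6) gives (7) again. Now integrate (7). ∎

**Lemma 5.4.** Let $c_1\ge\dots\ge c_m>0$ bound the partial diameters of $F$, and put $V_j:=(c_1^2+\dots+c_j^2)^{1/2}$. At every distance $g>0$, the function $F$ has the constant gain $2(g-K)/V_m$, where
$$K:=\min\{V_m,\ 37c_1,\ 0.64c_1+0.6V_m\}.$$

*Proof.* Let $t_j:=c_j/V_{j-1}\le1$ for $j\ge2$. We prove the statement by induction on $m$, with $K$ replaced by
$$K_m:=c_1+\sum_{j=2}^m(V_j-V_{j-1})\min\{t_j,25t_j^2\}.$$
We may assume $g>K_m$. If $m=1$, then $\mathbb P(F\le s)>0$ forces $F<s+g$ everywhere.

For $m\ge2$ put $t:=t_m$ and $h:=2(g-K_{m-1})/V_{m-1}>0$. Apply Lemma 5.3 to the last coordinate, with $h_-=h-2t$ and $\Delta=2t$. Define $d\ge0$ by $\mathbb E\Phi(W+h)=\Phi(x+d)$, and set
$$\sigma:=\sqrt{1+t^2}=V_m/V_{m-1},\qquad L:=e^{t^2/2}\ge\sigma.$$
The function $\sqrt{1+v}+e^{-v/2}$ is nondecreasing for $v\ge0$. Hence $\sigma+1/L\ge2$, that is,
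$$L-\sigma\le(\sigma-1)(L-1). \tag{8}$$
Lemma 5.2 gives $h\le d+2t$ and $h\le Ld$. Average these, with weight $(L-\sigma)/(L-1)$ on the first. By (8) we obtain $h\le\sigma d+2t(\sigma-1)$.

For $|\xi|\ge25$ we have $\chi_{2t}(\xi)\le(1+1.3t^2)^{-1/2}\le(1+t^2/2)^{-1}$. Since $\log(1+v)\ge2v/(2+v)$, it follows that $\mu_{2t}(\xi)\le\sigma$ there. Lemma 5.2, (8) and $L-1\le t^2$ now give
$$h\le\sigma d+50(L-\sigma)\le\sigma d+50t^2(\sigma-1).$$
Multiplying the two bounds on $h$ by $V_{m-1}/2$ yields $g-K_m\le V_md/2$. This completes the induction.

It remains to check that $K_m\le K$. Clearly $K_m\le V_m$. Since $V_j\le\sqrt2V_{j-1}$,
$$K_m\le c_1+25\sqrt2\,c_1^2\sum_{j\ge2}\bigl(V_{j-1}^{-1}-V_j^{-1}\bigr)\le37c_1.$$
Finally, $(V_j-V_{j-1})t_j=c_j(V_j/V_{j-1}-1)$, and $v-1\le1.2\log v$ on $[1,\sqrt2]$. Using also $\log v\le\log2-1+v/2$, we get
$$K_m\le c_1+1.2c_1\log(V_m/c_1)\le0.64c_1+0.6V_m.\qquad∎$$

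Lemma 5.4 conditions on the smallest coordinate. To remove the dependence on $c_1$ we now condition on the largest.

**Lemma 5.5.** There is an absolute constant $C$ such that, with $\varepsilon(g,u):=C/(g(g^2+u^2))$, every $F$ with $\mathcal D_F\le1$ has gain $2g-\varepsilon(g,\cdot)$ at every distance $g>c:=\max_jD_j^F$.

*Proof.* We use induction on the number of coordinates, starting from constant functions. In this proof the constants implied by $O(\cdot)$ are absolute and independent of $C$, which is chosen last.

Let $\mathbb P(F\le s)\ge\Phi(x)$, and put
$$N:=\sqrt{g^2+x^2},\qquad \varepsilon:=\varepsilon(g,x),\qquad \nu:=\varepsilon/g=\varepsilon^2N^2/C.$$
The claim is trivial if $\varepsilon\ge2g$, and follows from Lemma 5.4 if $\varepsilon\ge74c$. In the remaining case,
$$\varepsilon/N\le\nu<2,\qquad \varepsilon<74,\qquad N^2\ge gN>\sqrt{C/2},\qquad \nu\le74^2(cN)^2/C. \tag{9}$$
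In particular, $N$ is large when $C$ is large.

*Step 1: conditioning.* Choose a coordinate with partial diameter $c$, and put $V:=\max\{1/2,\sqrt{1-c^2}\}$. Then
$$1+c^2/2\le1/V\le1+O(c^2).$$
The induction hypothesis applies to $F_\omega/V$. As $\varepsilon(\cdot,u)$ is decreasing, each $F_\omega$ has gain $2g'/V-\varepsilon(g',\cdot)$ at every distance $g'>c$. Set $h(u):=2g/V-\varepsilon(g,u)$. For $|u-x|\le N/2$ and $g/2\le g'\le g$, differentiation gives
$$|h'(u)|\le16\varepsilon/N,\qquad |h''(u)|\le96\varepsilon/N^2,\qquad |\partial_g\varepsilon(g',u)|\le192\nu. \tag{10}$$

If $g\le2c$, take $h_-:=0$ and $\Delta:=8c$. Then (6) holds because $h\le4g$. If $g>2c$, take
$$h_-(u):=2(g-c)/V-\varepsilon(g-c,u),\qquad \Delta:=(2c/V)(1+224\nu).$$
In both cases $2c\le\Delta=O(c)$. For large $C$ we thus have $\Delta\le N/16$ and $16\varepsilon/N\le1/2$. In the second case, (9) and (10) bound the left side of (6) by
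$$\frac{2c}V+192c\nu+\frac{16\Delta\varepsilon}N\le\frac{2c}V(1+96\nu+16\nu+112\nu)=\Delta.$$
Lemma 5.3 therefore supplies $W$, and $|W-x|\le\Delta$. Define numbers $h_0$ and $y$ by
$$\mathbb E\Phi(W+h_0)=\mathbb E\Phi\bigl(W+h(W)\bigr)=\Phi(y).$$
We must show that $y\ge x+2g-\varepsilon$.

*Step 2: estimating $h_0$.* We claim that
$$h_0=h(x)+O\bigl(c^2\varepsilon\min\{1,1/(cN)\}\bigr). \tag{11}$$
The number $h_0$ lies between the infimum and supremum of $h(W)$. By (10), both $h_0-h(x)$ and $h(W)-h_0$ are $O(c\varepsilon/N)$. This proves (11) when $cN\ge1$.

Let $cN<1$. Both $x$ and $x+h(x)$ are $O(N)$, so $\varphi$ varies by a factor $1+O(cN)$ within distance $O(c)$ of either point. The mean value theorem gives
$$\Phi(W)-\Phi(x)=\varphi(x)(W-x)\bigl(1+O(cN)\bigr),$$
$$\Phi(W+h(W))-\Phi(W+h_0)=\varphi(x+h(x))\,(h(W)-h_0)\bigl(1+O(cN)\bigr).$$
Both left sides have mean zero. Hence $\mathbb EW-x=O(c^2N)$ and $\mathbb Eh(W)-h_0=O(c^2\varepsilon)$. Taylor's formula and (10) then give $\mathbb Eh(W)-h(x)=O(c^2\varepsilon)$, which proves (11).

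*Step 3: reduction to an average.* Let $\xi$ be uniform on $[x,x+2g]$, and put $M:=\mathbb E(\mu_\Delta(\xi)-1)/c^2$. It suffices to prove
$$\int_x^{x+2g}\mu_\Delta=2g+2gc^2M\le h_0+\varepsilon.$$
Indeed, since $\mu_\Delta\ge1$, this gives $h_0\ge\int_x^{x+2g-\varepsilon}\mu_\Delta>0$, and Lemma 5.2 then yields $y\ge x+2g-\varepsilon$. By (11) and $1/V\ge1+c^2/2$, it is enough to show
$$M+B\nu\min\{1,1/(cN)\}\le\tfrac12 \tag{12}$$
for a certain absolute constant $B$.

We will use the bound
$$\mathbb P(|\xi|\le vN)\le4v\qquad(v>0). \tag{13}$$
If $g\ge N/4$, this follows by comparing lengths. If $g<N/4$, then $|\xi|\ge|x|-2g>N/4$, and it holds as well.

*Step 4: large $cN$.* Suppose that $cN\ge\Lambda$, where $\Lambda\ge1$ is to be fixed, and take $C$ so large that $\Delta\le N/(2\sqrt\Lambda)$. Where $|\xi|>N/\sqrt\Lambda$ we have $\Delta(|\xi|-\Delta)\ge\sqrt\Lambda$, so $\chi_\Delta(\xi)\le40/\sqrt\Lambda$. Since $\mu_\Delta-1=O(c^2\chi_\Delta)$, (13) gives $M=O(\Lambda^{-1/2})$. The second term of (12) is at most $2B/\Lambda$. We can therefore fix an absolute $\Lambda$ for which (12) holds in this case.

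*Step 5: small $cN$.* Suppose that $cN<\Lambda$. For large $C$, (9) gives $gN>2\Lambda$, so $g>2c$. Thus $\Delta=2c(1+O(c^2+\nu))$, and
$$(\mu_\Delta-1)/c^2\le\tfrac12\chi_\Delta+O(c^2+\nu).$$
By (13), $|\xi|>N/8$ with probability at least $1/2$. On this event $\Delta(|\xi|-\Delta)\ge cN/8$, so $\chi_\Delta(\xi)\le1-\alpha(cN)^2$, where $\alpha>0$ depends only on $\Lambda$. By (9), the left side of (12) is therefore at most
$$\frac12-\frac\alpha4(cN)^2+O(c^2+\nu)\le\frac12-(cN)^2\Bigl(\frac\alpha4-O(C^{-1/2})\Bigr).$$
This is at most $1/2$ for large $C$. None of the requirements on $C$ depends on $F$, $g$, $x$ or the number of coordinates, so the induction is complete. ∎

We can now finish the proof of Theorem 4.1. Part 1 follows from Lemma 5.4. For $g>1$, part 1 and Lemma 5.5 give the last two entries of (2). It remains to obtain the gain $1/2$.

Order the partial diameters as $c_1\ge c_2\ge\cdots$, adding dummy coordinates if necessary, and put $V^2:=\sum_{j\ge3}c_j^2$. Then $2c_3^2+V^2\le1$, so the Cauchy–Schwarz inequality gives
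$$0.64c_3+0.88V\le\sqrt{0.64^2/2+0.88^2}<1<g.$$
By Lemma 5.4, every section obtained by fixing the first two coordinates has gain $0.56$ at distance $g$. This is also true when $V=0$, since the sections are then constant.

Lemmas 5.3 and 5.2, with $h_-=0$ and $\Delta=h$, show that restoring one coordinate turns a constant gain $h>0$ into the gain $he^{-h^2/8}$. Restoring both leaves a gain of at least $0.56\,e^{-0.56^2/4}>1/2$. ∎

## 6. Appendix

**Example 6.1 (Sharpness in Theorem 4.1).** If $F$ is a fair bit, then $\mathbb P(F<1)=\mathbb P(F\le0)$. So there is no positive gain at $g=1$, and the term $1$ in part 1 cannot be lowered.

The sum of two fair bits, divided by $\sqrt2$, shows that the entry $1/2$ in (2) cannot be raised above $2\Phi^{-1}(3/4)\approx1.349$. We do not know the best value.

For the remainder we use Carter and Pollard [16, Theorem 2]. Let $B$ be binomial with parameters $m\ge28$ and $1/2$. Write $\mathbb P(B\ge k)=\Phi(-z_k)$ and $w_k:=(2k-1-m)/\sqrt{m-1}$. Their theorem implies that, uniformly for $1\le w_k\le\frac12\sqrt{m-1}$,
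$$z_k=w_k\,\Psi\bigl(w_k/\sqrt{m-1}\bigr)+O\bigl((w_k+\log m)/m\bigr),$$
where $\Psi$ is even and real analytic on $(-1,1)$, with $\Psi(0)=1$.

Take integers $g\ge2$ and $w\ge4g$, and let $m:=(Agw^2)^2$ for a large absolute integer $A$. Choose $k$ with $|w_k-w|\le1$, and put $F:=-B/\sqrt m$, $s:=-k/\sqrt m$ and $x:=-z_k$. Then $\mathcal D_F=1$, $\mathbb P(F\le s)=\Phi(x)$, and
$$\Phi^{-1}\bigl(\mathbb P(F<s+g)\bigr)-x=z_k-z_{k-g\sqrt m+1}=2g-\frac2{\sqrt m}+O\Bigl(\frac{gw^2+\log m}m\Bigr)\le2g-\frac1{Agw^2}.$$
Since $w^2$ is comparable to $g^2+x^2$, a remainder of order $1/(g(g^2+x^2))$ does occur.
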